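# Robust Atlases for Attitude Reachability on SO(n) via Concentration on the Spin Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based reachability encloses the attitudes of a rigid body in metric balls, which must fit into a chart before Euclidean tools can process them. We determine, as $n\to\infty$, how many charts are needed for every ball of fixed radius $\rho\in(0,\pi)$ in $\mathrm{SO}(n)$ to fit into one of them. Any open set whose loops are contractible in $\mathrm{SO}(n)$ is allowed as a chart. For the worst-case pointing distance, the number is $\sec(\rho/2)^{(1+o(1))n(n-1)/2}$, and exponential charts attain this rate. For the bi-invariant Riemannian distance, it is $\exp(\Theta(n^{3/2}))$, which disconnected charts attain and exponential charts do not. The lower bounds come from a concentration phenomenon. A 1-Lipschitz function on $\mathrm{Spin}(n)$ that takes opposite values at the two lifts of each rotation exceeds $\rho$ with probability at most $e^{-c(n\rho)^2}$ for the first distance and $e^{-c(n\rho)^{3/2}}$ for the second. Both exponents are optimal.

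## 1 Introduction

Xu, Jafarpour, Zhao, Shi and Chen [1] use contraction theory to over-approximate reachable sets of attitude control systems by metric balls. They then transfer each ball to one of four exponential charts of $\mathrm{SO}(3)$, and they leave open the treatment of balls that fit into no chart. This raises a design question: how large must an atlas be if every ball of a given radius is to fit into one chart? The same question arises when a planner must commit to a controller knowing only a ball of possible attitudes. We study it for rotations in dimension $n$, which have $D=n(n-1)/2$ degrees of freedom.

Without a prescribed radius, the question is topological. Noncontractible loops of rotations rule out a global chart and cause unwinding [2]. The least number of open sets that cover the group and are contractible in it is given by the Lusternik–Schnirelmann category, which also governs motion planning [5]. This number is four for $\mathrm{SO}(3)$ [3], has been computed up to $\mathrm{SO}(10)$ [4], and never exceeds $D+1$. These results do not control the size of the balls that fit.

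The standard quantitative tool is the concentration theorem of Gromov and Milman [6, 7]. It bounds the probability that a 1-Lipschitz function deviates from its median by $\rho$ by $2e^{-cn\rho^2}$, and a single matrix entry shows that this order is correct. Their eigenvalue argument, applied to odd functions on the double cover $\mathrm{Spin}(n)$, gives $e^{-cn\rho}$. Neither estimate can force more than $e^{O(n)}$ charts. We know of no stronger bound for general atlases.

In this paper, we find the growth laws for two distances, both of which reduce to the rotation angle when $n=3$. A chart may be any open set whose loops are contractible in $\mathrm{SO}(n)$. Let $N_\infty$ and $N_2$ be the least numbers of charts for the worst-case pointing distance and the bi-invariant Riemannian distance. If $\rho$ stays bounded away from $\pi$ and $n\rho/\log n\to\infty$, we prove

$$\log N_\infty=(1+o(1))\,D\log\sec\frac\rho2,\qquad \log N_2=\Theta\big((n\rho)^{3/2}\big).$$

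Exponential atlases follow the first law for both distances. They are therefore asymptotically optimal for pointing errors and far from optimal for Riemannian balls. The main step is a pair of concentration inequalities for odd functions on $\mathrm{Spin}(n)$, with the optimal exponents $(n\rho)^2$ and $(n\rho)^{3/2}$.

The lower bounds use positive definite functions, as in the Delsarte–Lovász method [8], together with a local Paley–Wiener principle [9]. Band-limited functions of the Laplacian were used to estimate distances between sets in [10]. We also use the description of highest weights by particles and holes [11], and an iteration modelled on Herbst's argument. The new ingredient is that separating a set from its negative forces many holes. The upper bounds adapt Rogers' random coverings [12] and the random partitions of [13, 14].

Section 2 fixes notation and formulates the problem. Section 3 proves the concentration inequalities. Section 4 derives the laws for atlases and controllers, and Section 5 gives numerical values and returns to $\mathrm{SO}(3)$.

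## 2 Preliminaries and Problem Formulation

Throughout, $n\ge3$, $p\in\{2,\infty\}$, and $\mu$ denotes Haar probability measure. We fix $\rho_0\in(0,\pi)$. The letter $c$ denotes a positive absolute constant and $C$ a constant depending only on $\rho_0$. Both may change from line to line. We write $\operatorname{sinc}x=\sin x/x$.

### 2.1 Metrics on SO(n) and Spin(n)

For $X\in\mathfrak{so}(n)$ with eigenvalue pairs $\pm i\theta_j$, let $|X|_p$ be the $\ell_p$-norm of $(\theta_j)$. This norm defines a bi-invariant length metric $d_p$ on $\mathrm{SO}(n)$ and on $\mathrm{Spin}(n)$. The two lifts of a rotation are written $x$ and $-x$. A full turn in one plane joins them, so $d_p(x,-x)\le2\pi$.

On $\mathrm{SO}(n)$, the distance $d_p(R_1,R_2)$ is the $\ell_p$-norm of the $\lfloor n/2\rfloor$ rotation angles $\theta_j\in[0,\pi]$ of $R_1^\top R_2$. Thus $d_2$ is the bi-invariant Riemannian distance, and

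$$d_\infty(R_1,R_2)=\max_{\|v\|=1}\angle(R_1v,R_2v)$$

is the worst-case pointing error. Open balls are written $\mathcal B_p(R,\rho)$. The *exponential chart* at $R_0$ has domain $\mathcal B_\infty(R_0,\pi)$. The Cayley transform $Z(R)=I-2(I+R)^{-1}$ maps $\mathcal B_\infty(I,\pi)$ diffeomorphically onto $\mathfrak{so}(n)$, and $|Z(R)|_2^2=\sum_j\tan^2(\theta_j/2)$.

### 2.2 Distribution of rotation angles

The next two lemmas are proved in Appendix A. The second is an elementary version of the classical asymptotics of gap probabilities [15].

**Lemma 1 (Angle density).** *Let $a\ge0$ be an integer, and let $R$ have density proportional to $\det(I+R)^a$. The expected density of its rotation angles on $[0,\pi]$ is at most $(n+a)/\pi$. If $a\ge1$, the density at $\pi-s$ is also at most*

$$\frac{n+a}{\pi}\left(\frac{e(n+a)s}{2a}\right)^{2a}.$$

**Lemma 2 (Ball volume).** *For $0<r\le\pi$, the measure $v(r)$ of $\mathcal B_\infty(I,r)$ satisfies*

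$$e^{-n(\pi-r)/2}\sin^D(r/2)\le v(r)\le\sin^D(r/2).$$

By Lemma 2, the packing argument and the inequality $d_2\le\sqrt n\,d_\infty$, there is for either metric and each $\eta\in(0,\pi]$ an $\eta$-net $\mathcal N$ with

$$\log|\mathcal N|\le Cn^2\log(2+n/\eta).\tag{1}$$

### 2.3 Representations of Spin(2m+1)

Let $\Lambda_+=\{\frac12,\frac32,\dots\}$ and $\Lambda_-=\{1,2,\dots\}$. A *configuration* is a set $\ell=\{\ell_1<\dots<\ell_m\}$ contained in $\Lambda_+$ or in $\Lambda_-$. We put $\operatorname{sgn}\ell=+1$ or $-1$ accordingly. The unoccupied sites of that lattice are the *holes* of $\ell$.

We use the following standard facts [16]. The irreducible representations of $\mathrm{Spin}(2m+1)$ are indexed by configurations, which are their shifted highest weights. The trivial representation corresponds to $\delta=\{\frac12,\dots,m-\frac12\}$, and $-1$ acts by $\operatorname{sgn}\ell$. Weyl's formulas read

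$$\chi_\ell(\exp\theta)=\frac{\mathcal A_\ell(\theta)}{\mathcal A_\delta(\theta)},\qquad \mathcal A_\ell(\theta)=\sum_w\det(w)\,e^{i\,w\ell\cdot\theta},\qquad\dim\ell=\frac{\Delta(\ell)}{\Delta(\delta)}.$$

Here $w$ runs over signed permutations, $\theta\in\mathbb R^m$ lists the rotation angles, and $\Delta(x)=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2)$.

A function on $\mathbb R^m$ is *invariant* if signed permutations preserve it. The *spectrum* of a bounded continuous function is the support of its distributional Fourier transform. The spectrum of a product lies in the sum of the spectra when these are compact. The functions

$$\cos\big(s\sqrt{|x|^2-b^2}\big)\quad\text{and}\quad\operatorname{sinc}\big(s\sqrt{|x|^2-b^2}\big)$$

have spectrum in the Euclidean ball of radius $s$. This follows from the Paley–Wiener–Schwartz theorem, since they are entire and $|\operatorname{Im}\sqrt{z\cdot z-b^2}|\le|\operatorname{Im}z|+b$.

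### 2.4 Problem formulation

**Definition 3 (Atlas with a margin).** An open set $U\subset\mathrm{SO}(n)$ is *admissible* if every loop in $U$ is contractible in $\mathrm{SO}(n)$. A family of admissible sets has *margin* $\rho$ for $d_p$ if every ball $\mathcal B_p(R,\rho)$ lies in one of its members. The least size of such a family is $N_p(n,\rho)$.

Admissible sets are exactly the open sets on which a lift to $\mathrm{Spin}(n)$ can be chosen continuously. They include every chart domain diffeomorphic to $\mathbb R^D$, and they need not be connected.

For both values of $p$ and $0<\rho<\pi$,

$$\mathcal B_p(R,\rho)\subset\mathcal B_\infty(R_0,\pi)\iff d_\infty(R_0,R)\le\pi-\rho.\tag{2}$$

One direction is the triangle inequality. For the other, rotate further in the plane of the largest angle. Hence the least number $N_{\exp}(n,\rho)$ of exponential charts with margin $\rho$ does not depend on $p$, and $N_2\le N_\infty\le N_{\exp}$. Our goal is to find the growth of these three numbers.

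## 3 Concentration on the Spin Group

In this section, we bound the measure of a measurable set $A\subset\mathrm{Spin}(n)$ satisfying

$$d_p(A,-A)\ge2\rho>0.\tag{3}$$

We may assume $\mu(A)>0$, so that $\rho\le\pi$. If $n$ is even, some translate of $A$ meets $\mathrm{Spin}(n-1)$ in a set of measure at least $\mu(A)$, and this set still satisfies (3). We therefore work on $\mathrm{Spin}(2m+1)$ with $m=\lfloor(n-1)/2\rfloor$.

### 3.1 A balance identity

**Lemma 4 (Balance).** *If (3) holds, there is a probability measure $\nu$ on configurations such that $\nu(\delta)=\mu(A)$ and*

$$\sum_\ell\nu(\ell)\operatorname{sgn}(\ell)\,H(\ell)=0\tag{4}$$

*for every bounded invariant $H$ with compact spectrum in $\{|\theta|_p<2\rho\}$.*

**Proof.** Let $\nu(\ell)$ be the squared norm of the $\ell$-isotypic component of $1_A$, divided by $\mu(A)$. This is a probability measure with $\nu(\delta)=\mu(A)$. By Schur's lemma,

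$$\phi(g):=\frac1{\mu(A)}\int\mu\{x\in A:\ xhgh^{-1}\in A\}\,d\mu(h)=\sum_\ell\nu(\ell)\frac{\chi_\ell(g)}{\dim\ell}.$$

By (3) and bi-invariance, $\phi(-\exp\theta)=0$ for $|\theta|_p<2\rho$. Multiply this identity by $\mathcal A_\delta(\theta)$ and apply $\Delta(-i\partial_\theta)$ in the sense of distributions. Since $\Delta(w\ell)=\det(w)\Delta(\ell)$, the dimensions cancel and

$$\sum_\ell\nu(\ell)\operatorname{sgn}(\ell)\sum_we^{i\,w\ell\cdot\theta}=0\qquad(|\theta|_p<2\rho).$$

Integration against a smooth test function gives (4) when the Fourier transform of $H$ is smooth. For general $H$, mollify the Fourier transform with a radial mollifier and use dominated convergence in (4). ∎

### 3.2 Bounds at all scales

We first show that a function with small spectrum can read the sign of any configuration with few low-lying holes. Define

$$u_0(x)=\frac1{16\log2}\int_x^\infty y\operatorname{sinc}^4(y/4)\,dy.$$

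This function is even, has spectrum in $[-1,1]$, satisfies $u_0(0)=1$, and decreases on $[0,\infty)$ with $u_0(x)=O(x^{-2})$. Choose $\gamma_0>0$ with $u_0(\gamma_0)=1/48$, and put

$$\gamma=\gamma_0/m,\qquad u(x)=u_0(\gamma x),\qquad\kappa(\ell)=\sum_{i=1}^m\big(u(\delta_i)-u(\ell_i)\big).$$

Each summand is nonnegative because $\ell_i\ge\delta_i$. Since $-u'(x)\le\gamma^2x/2$ for $x\ge0$,

$$\kappa(\ell)\le\tfrac14\gamma^2\big(|\ell|^2-|\delta|^2\big).\tag{5}$$

**Lemma 5 (Approximate sign).** *Let $k\ge16$ be an integer with $k\gamma<2\pi$. There is a bounded invariant real function $S$, with spectrum in $\{\sum_i|\theta_i|\le k\gamma\}$ and $S(\delta)=1$, such that the following hold with $y=100\kappa(\ell)/k$:*

1. *if $y\le1$, then $\operatorname{sgn}(\ell)S(\ell)\ge1/2$;*
2. *if $y\ge1$, then $|S(\ell)|\le(11y)^k$.*

**Proof.** Put

$$G_\ell(z)=\prod_{i=1}^m\frac{1-zu(\delta_i)}{1-zu(\ell_i)}.$$

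Let $S(\ell)$ be the Taylor polynomial of degree $k$ of $\xi\mapsto G_\ell(\xi(2-\xi))$ at $0$, evaluated at $\xi=2$. It is a symmetric polynomial of degree at most $k$ in the numbers $u(\ell_i)$. This gives boundedness, invariance and the spectral bound. Also $S(\delta)=1$.

For $1\le j\le k$, the spectrum of $u^j$ lies in $(-2\pi,2\pi)$. By Poisson summation, its sums over $\mathbb Z$ and $\mathbb Z+\frac12$ agree. As $u$ is even and $u(0)=1$, this means $\sum_{\Lambda_+}u^j-\sum_{\Lambda_-}u^j=\frac12$. Comparing logarithms, we obtain

$$\frac{\prod_{x\in\Lambda_+}(1-zu(x))}{\prod_{x\in\Lambda_-}(1-zu(x))}\equiv\sqrt{1-z}\pmod{z^{k+1}}.\tag{6}$$

Let $h_1<h_2<\cdots$ be the holes of $\ell$, let $e_j=m+j-\frac12$ be those of $\delta$, and define

$$\widetilde G_\ell(z)=\prod_{j\ge1}\frac{1-zu(h_j)}{1-zu(e_j)}.$$

If $\operatorname{sgn}\ell=1$, then $G_\ell=\widetilde G_\ell$. In this case $h_j\le e_j$, so $\sum_j|u(h_j)-u(e_j)|=\kappa(\ell)$.

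If $\operatorname{sgn}\ell=-1$, then $G_\ell\equiv\sqrt{1-z}\,\widetilde G_\ell$ modulo $z^{k+1}$ by (6). In this case $h_j\le m+j$, so

$$\sum_j|u(h_j)-u(e_j)|\le\sum_{i=1}^m\big(u(i)-u(\ell_i)\big)+\sum_j\big(u(e_j)-u(m+j)\big)\le\kappa(\ell)+\tfrac1{48}.$$

Since $u(e_j)\le1/48$, in both cases $\widetilde G_\ell$ is holomorphic on $|z|\le24$ and bounded there by $e^{48\kappa(\ell)+1}$.

Substitute $z=\xi(2-\xi)$, so that $\sqrt{1-z}=1-\xi$. Then $S(\ell)$ is the value at $2$ of the Taylor polynomial of $g(\xi)=\widetilde G_\ell(z)$ or $g(\xi)=(1-\xi)\widetilde G_\ell(z)$, according to the sign. In both cases $g(2)=\operatorname{sgn}\ell$. Cauchy's estimates on $|\xi|=4$ give

$$|S(\ell)-\operatorname{sgn}\ell|\le5\cdot2^{-k}e^{48\kappa(\ell)+1}.$$

This is at most $1/2$ when $y\le1$ and $k\ge16$.

For $y\ge1$, use the circle $|\xi|=1/(5y)$. On it,

$$|G_\ell(z)|\le\exp\frac{|z|\kappa(\ell)}{1-|z|}\le e^{4|\xi|\kappa(\ell)}=e^{k/125}.$$

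Hence $|S(\ell)|\le2e^{k/125}(10y)^k\le(11y)^k$. ∎

**Theorem 6 (Concentration at all scales).** *If $A\subset\mathrm{Spin}(n)$ satisfies (3), then*

$$\mu(A)\le e^{-c(n\rho)^{3/2}}\quad(p=2),\qquad\mu(A)\le e^{-c(n\rho)^2}\quad(p=\infty).$$

**Proof.** Since $\mu(A)\le1/2$, we may assume that $n\rho$ exceeds any given absolute constant. Let $k$ be the largest integer with $k\gamma<\rho$. Then $k$ is large and comparable to $n\rho$.

Let $T\ge0$ be bounded and invariant, with spectrum in $\{|\theta|_p\le k\gamma\}$ and $T(\delta)=1$. Apply (4) to $H=TS$. The terms with $y\le1$ are nonnegative, and the term $\ell=\delta$ equals $\mu(A)$. Therefore

$$\mu(A)\le\sup_{\ell:\ y>1}T(\ell)\,(11y)^k.$$

For $p=\infty$, take

$$T(\ell)=\prod_i\left(\frac{1+u(\ell_i)}{1+u(\delta_i)}\right)^k\le e^{-k\kappa(\ell)/2}=e^{-k^2y/200}.$$

For $k\ge200$, this gives $\mu(A)\le11^ke^{-k^2/200}$.

For $p=2$, let $q=\lfloor k^{3/2}/20\rfloor\ge k$ and take

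$$T(\ell)=\operatorname{sinc}^{2q}\Big(\frac{k\gamma}{2q}\sqrt{|\ell|^2-|\delta|^2}\Big).$$

By (5), $T(\ell)\le\big(q^2/(k^2\kappa(\ell))\big)^q\le(4y)^{-q}$. Hence $\mu(A)\le11^k4^{-q}$. ∎

### 3.3 The sharp rate for the pointing distance

When $p=\infty$, every coordinate can use the full bandwidth $2\rho$. This allows test functions that vanish on a fraction $\rho/\pi$ of the integers while remaining positive at all half-integers.

**Lemma 7 (Comb function).** *Let $N\le P$ be positive integers with $N$ odd, and let $a_j$ be the integer nearest to $jP/N$. There is an even function $\sigma:\mathbb R\to[0,1]$ with spectrum in $[-2\pi N/P,2\pi N/P]$ whose zeros are the $a_j$, $j\in\mathbb Z$. Its logarithm is concave between consecutive zeros, and $\sigma\ge e^{-L}$ on $\mathbb Z+\frac12$, where $L=1+8\log2P$.*

The proof is in Appendix B.

For a function $f$ on $\mathbb R$, write $f[\ell]=\prod_if(\ell_i)$. Call a finite positive measure $\nu$ on configurations *$s$-balanced* if (4) holds for $H=f[\cdot]$ whenever $f$ is even and bounded with compact spectrum in $(-2s,2s)$. Its total mass is denoted $|\nu|$.

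**Lemma 8 (Reweighting step).** *Let $s,\epsilon>0$ with $s+\epsilon\le\rho_0$, and let $\nu$ be $(s+\epsilon)$-balanced. There is an $s$-balanced measure $\nu'$ with $\nu'(\delta)=\nu(\delta)$ and*

$$|\nu'|\le|\nu|\exp\Big(-\epsilon m^2\tan\frac s2+C\epsilon m+C(sm+1)\log n\Big).$$

**Proof.** Put

$$b=m\sec(s/2),\qquad W(x)=\cos^2\big(\epsilon\sqrt{x^2-b^2}\big),\qquad\nu'(\ell)=\nu(\ell)\frac{W[\ell]}{W[\delta]}.$$

The spectrum of $W$ lies in $[-2\epsilon,2\epsilon]$, so $\nu'$ is $s$-balanced. It remains to bound its mass.

Let $P=\lceil2b\rceil$, let $N$ be the largest positive odd integer below $sP/\pi$, and take $\sigma$ from Lemma 7. If there is no such integer, set $N=0$ and $\sigma=1$. In both cases $s/\pi-2/P\le N/P<s/\pi$. The function

$$F=1+(W-1)\sigma$$

has compact spectrum in $(-2s-2\epsilon,2s+2\epsilon)$. It satisfies $1\le F\le W$ on $[0,b]$ and $0\le W\le F\le1$ on $[b,\infty)$. Consequently,

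$$W[\ell]\le F[\ell]\prod_{x\in\Lambda_+,\,x<b}\frac{W(x)}{F(x)}\quad(\ell\subset\Lambda_+),\qquad F[\ell]\le\prod_{x\in\Lambda_-,\,x<b}F(x)\quad(\ell\subset\Lambda_-).$$

Applying the balance identity to $W$, $F$ and $1$ gives

$$\sum_\ell\nu(\ell)W[\ell]\le|\nu|\prod_{x\in\Lambda_+,\,x<b}W(x)\prod_{x\in\Lambda_-,\,x<b}\frac{F(x)}{F(x-\frac12)}.\tag{7}$$

For an integer $x\in(0,b)$, we have $W(x-\frac12)\ge W(x)\ge1$. Hence

$$\frac{F(x)}{F(x-\frac12)}\le\begin{cases}e^L/W(x),&\sigma(x)=0,\\ \max\{1,\ \sigma(x)/\sigma(x-\frac12)\},&\sigma(x)>0.\end{cases}$$

Between consecutive zeros $a_j$ and $a_{j+1}$, the factors of the second kind multiply to at most $e^L$. Indeed, $\log\sigma$ is concave and nonpositive there, and it is at least $-L$ at $a_j+\frac12$. There are at most $bN/P+\frac12$ zeros in $(0,b)$.

Let $\omega=\log W$ on $[0,b]$ and $\omega=0$ beyond $b$. Dividing (7) by $W[\delta]$ yields

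$$\log\frac{|\nu'|}{|\nu|}\le\sum_{x\in\Lambda_+,\,x>m}\omega(x)-\sum_{j\ge1}\omega(a_j)+\Big(\frac{2bN}P+2\Big)L,$$

where the second sum is empty if $N=0$. The function $\omega$ is nonincreasing, and $a_j\le(j+\frac12)P/N$. The first two terms therefore add up to at most

$$\int_m^b\omega-\frac NP\int_0^b\omega+2\omega(0)\le\int_m^b\omega-\frac s\pi\int_0^b\omega+3\omega(0).$$

Finally, $\omega_0-\log4\le\omega\le\omega_0$ on $[0,b]$ for $\omega_0(x)=2\epsilon\sqrt{b^2-x^2}$, and

$$\int_m^b\omega_0-\frac s\pi\int_0^b\omega_0=\epsilon\Big(\frac{sb^2}2-m^2\tan\frac s2\Big)-\epsilon\frac{sb^2}2=-\epsilon m^2\tan\frac s2.$$

The remaining terms total at most $6\epsilon b+(sb+2)L$. Since $b\le Cm$, the lemma follows. ∎

**Theorem 9 (Sharp rate).** *If $A\subset\mathrm{Spin}(n)$ satisfies (3) with $p=\infty$ and $\rho\le\rho_0$, then*

$$\mu(A)\le\cos^D(\rho/2)\,\exp\big(C(n\rho)^{3/2}\sqrt{\log n}\big).$$

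**Proof.** If $n\rho\le\log n$, the right side is at least $1$ for a suitable $C$. Otherwise, let $J=\lceil\sqrt{n\rho/\log n}\,\rceil$ and $\epsilon=\rho/J$.

The measure of Lemma 4 is $\rho$-balanced. Apply Lemma 8 successively with $s=(J-1)\epsilon,\dots,\epsilon$. The final measure still has mass $\mu(A)$ at $\delta$, so

$$\log\mu(A)\le-m^2\sum_{j=1}^{J-1}\epsilon\tan\frac{j\epsilon}2+CJn\rho\log n.$$

By monotonicity, the sum is at least

$$\int_0^\rho\tan\frac s2\,ds-\epsilon\tan\frac\rho2=2\log\sec\frac\rho2-\epsilon\tan\frac\rho2.$$

It follows that

$$\log\mu(A)\le2m^2\log\cos\frac\rho2+C\frac{(n\rho)^2}J+CJn\rho\log n.$$

Since $D-2m^2=O(n)$, replacing $2m^2$ by $D$ costs at most $Cn\rho$. The choice of $J$ gives the claim. ∎

**Corollary 10 (Odd Lipschitz functions).** *Let $f:\mathrm{Spin}(n)\to\mathbb R$ be 1-Lipschitz for $d_p$ and satisfy $f(-x)=-f(x)$. Then $\mu\{f\ge\rho\}$ obeys the bounds of Theorem 6 for every $\rho>0$. It obeys the bound of Theorem 9 when $p=\infty$ and $\rho\le\rho_0$.*

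**Proof.** The set $\{f\ge\rho\}$ satisfies (3). ∎

## 4 Atlases with a Prescribed Margin

In this section, we turn the concentration inequalities into lower bounds for atlases and match them by constructions.

### 4.1 Pointing distance

**Lemma 11 (From atlases to separated sets).** *For $0<\rho<\pi$, there is a set $A\subset\mathrm{Spin}(n)$ satisfying (3) with $\mu(A)\ge1/(2N_p(n,\rho))$.*

**Proof.** Take a smallest family with margin $\rho$. The closed sets $U^\rho=\{R:\mathcal B_p(R,\rho)\subset U\}$, with $U$ in the family, cover $\mathrm{SO}(n)$. One of them has measure at least $1/N_p$. Let $\lambda:U\to\mathrm{Spin}(n)$ be a continuous lift on the corresponding $U$, and put $A=\lambda(U^\rho)$. Then $\mu(A)=\mu(U^\rho)/2$.

Suppose a path of length less than $2\rho$ joins $\lambda(R)$ to $-\lambda(R')$, with $R,R'\in U^\rho$. Its projection lies in $\mathcal B_p(R,\rho)\cup\mathcal B_p(R',\rho)\subset U$. By uniqueness of path lifting, the path ends at $\lambda(R')$, a contradiction. ∎

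**Theorem 12 (Optimality of exponential atlases).** *For $0<\rho\le\rho_0$,*

$$D\log\sec\frac\rho2-C(n\rho)^{3/2}\sqrt{\log n}-\log2\le\log N_\infty(n,\rho)\le\log N_{\exp}(n,\rho),$$

$$D\log\sec\frac\rho2\le\log N_{\exp}(n,\rho)\le D\log\sec\frac\rho2+C(n\rho+\log n).$$

**Proof.** The first line follows from Lemma 11 and Theorem 9.

By (2), $N_{\exp}$ is the number of closed $d_\infty$-balls of radius $r=\pi-\rho$ needed to cover $\mathrm{SO}(n)$. Lemma 2 gives its lower bound.

For the upper bound, take an $\eta$-net $\mathcal N$ with $\eta=r/D$, and choose $K$ independent Haar-distributed centers. A given net point is farther than $r-\eta$ from all of them with probability at most $e^{-Kv(r-\eta)}$. Thus a covering exists as soon as $K>\log|\mathcal N|/v(r-\eta)$. By concavity, $\sin\frac{r-\eta}2\ge(1-\frac1D)\sin\frac r2$. Lemma 2 then gives $v(r-\eta)\ge ce^{-n\rho/2}\cos^D(\rho/2)$, and (1) completes the proof. ∎

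### 4.2 Riemannian distance

For $d_2$, it is more efficient to assemble each chart from many well-separated pieces.

**Lemma 13 (Random partition).** *Let $\rho,\eta>0$ with $\rho'=\rho+\eta<\pi$, and let $E\ge0$. Let $V:\mathrm{SO}(n)\to[0,\infty]$ be measurable and finite almost everywhere. Suppose $\Gamma$ has probability at least $1/2$ under the density proportional to $e^{-V}$, and every $R\in\Gamma$ satisfies*

$$d_\infty(I,R)\le\pi-\rho',\qquad V\le V(R)+E\ \text{ on }\mathcal B_2(R,2\rho').$$

*Then $N_2(n,\rho)\le Ce^En^2\log(2+n/\eta)$. Each chart can be taken to be a finite disjoint union of open subsets of exponential charts.*

**Proof.** For $j\ge0$, let $B_j=\Gamma\cap\{j\le V<j+1\}$, and let $B_j'$ be its open $2\rho'$-neighborhood. Since $V<j+1+E$ on $B'_j$,

$$\sum_je^{-j}\mu(B_j')\le\frac{e^{1+E}}{1-e^{-1}}\int e^{-V}d\mu,\qquad\sum_je^{-j}\mu(B_j)\ge\frac12\int e^{-V}d\mu.$$

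Hence some $B=B_j$ of positive measure has $\mu(B')\le9e^E\mu(B)$.

Choose independent Haar rotations $g_1,g_2,\dots$ and set

$$Y_i=g_iB\setminus\bigcup_{h<i}g_hB'.$$

The sets $Y_i$ are at mutual distance at least $2\rho'$. Their open $\rho'$-neighborhoods are therefore disjoint, and the $i$-th lies in the exponential chart at $g_i$. The union of these neighborhoods is admissible. A fixed rotation belongs to $\bigcup_iY_i$ with probability $\mu(B)/\mu(B')\ge e^{-E}/9$.

Let $\mathcal N$ be an $\eta$-net, and repeat this construction independently more than $9e^E\log|\mathcal N|$ times. With positive probability, each net point lies in some piece. The resulting family then has margin $\rho$. Discard all pieces that contain no net point, and apply (1). ∎

**Theorem 14 (Three-halves law).** *For $0<\rho\le\rho_0$,*

$$c(n\rho)^{3/2}-\log2\le\log N_2(n,\rho)\le C\big((n\rho)^{3/2}+\log n\big).$$

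**Proof.** The lower bound follows from Lemma 11 and Theorem 6. For the upper bound, we consider two cases.

*Case $\rho\le1/50$.* By monotonicity, we may assume $\rho\ge1/(50n)$. Take

$$\eta=\rho,\qquad a=\lceil50n\rho\rceil\le n,\qquad V(R)=-a\log\det\frac{I+R}2.$$

By Lemma 1, the expected number of angles above $\pi-8\rho$ is at most $16n\rho\,4^{-a}/\pi<1/4$. The expected sum of $\tan^2(\theta_j/2)$ over the remaining angles is at most

$$\frac{2n}\pi\int_{8\rho}^\infty\frac4{s^2}\,ds=\frac n{\pi\rho}.$$

By Markov's inequality, the set

$$\Gamma=\{R:\ d_\infty(I,R)\le\pi-8\rho,\ \ |Z(R)|_2^2\le2n/\rho\}$$

has probability at least $1/2$.

Along a path $\dot R=RX$ with $|X|_2=1$, we have

$$\dot Z=2(I+R)^{-1}RX(I+R)^{-1},\qquad\dot V=-\tfrac a2\operatorname{tr}(ZX).$$

If the path starts in $\Gamma$ and has length below $4\rho$, all angles stay below $\pi-4\rho$. Then $|\dot Z|_2\le1/(2\sin^22\rho)\le1/(4\rho^2)$ and $|\dot V|\le a|Z|_2$. Thus Lemma 13 applies with

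$$E=4\rho a\big(\sqrt{2n/\rho}+1/\rho\big)\le C\big(1+(n\rho)^{3/2}\big).$$

*Case $\rho>1/50$.* It suffices to prove the bound $Cn^{3/2}$ for $\rho=\rho_0$. Take

$$\eta=(\pi-\rho_0)/2,\qquad\Gamma=\mathcal B_\infty(I,\eta),\qquad V(R)=\beta n\operatorname{tr}(I-R),$$

with $\beta$ to be chosen. With the other angles fixed, the Weyl density is a nonnegative trigonometric polynomial of degree at most $n$ in $\theta_1$. By the trigonometric Remez inequality, its maximum is at most $C^n$ times its integral over $[0,\eta/2]$. Under the density proportional to $e^{-V}$, the probability that $\theta_1\ge\eta$ is therefore at most

$$C^ne^{-2\beta n(\cos(\eta/2)-\cos\eta)}.$$

For $\beta$ large enough in terms of $\rho_0$, a union bound shows that $\Gamma$ has probability at least $1/2$. The function $V$ is $\sqrt2\,\beta n^{3/2}$-Lipschitz for $d_2$, so Lemma 13 applies with $E=Cn^{3/2}$. ∎

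**Remark 15 (Optimality of the concentration exponents).** By Lemma 11 and the upper bounds of Theorems 12 and 14, there are sets satisfying (3) with

$$\mu(A)\ge n^{-C}e^{-Cn\rho}\cos^D(\rho/2)\quad(p=\infty),\qquad\mu(A)\ge n^{-C}e^{-C(n\rho)^{3/2}}\quad(p=2).$$

The function $f(x)=\frac12\big(d_p(x,-A)-d_p(x,A)\big)$ is odd, 1-Lipschitz, and at least $\rho$ on $A$. Thus neither exponent in Corollary 10 can be improved, and the leading term in Theorem 9 is exact.

### 4.3 Selecting a controller from a ball of attitudes

Consider the fully actuated rigid body

$$\dot R=R\Omega,\qquad\mathcal J\dot\Omega=[\mathcal J\Omega,\Omega]+\tau,$$

with positive definite inertia operator $\mathcal J$ and unconstrained torque $\tau\in\mathfrak{so}(n)$.

A *mode* is a feedback law, possibly dynamic or time-varying, together with an open set $U$ of initial attitudes. Starting at rest from $R_0\in U$, the attitude must depend continuously on $(t,R_0)$ and tend to $I$ uniformly on compact subsets of $U$. A contraction certificate with negative rate around the target, of the kind studied in [1], is one way to establish such convergence.

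**Corollary 16 (Number of modes).** *Let $0<\rho\le\rho_0$. A supervisor is given an arbitrary $d_p$-ball of radius $\rho$ and must select, once, a mode whose domain contains it. The least number of modes for which this is possible satisfies the bounds for $N_\infty$ in Theorem 12 when $p=\infty$, and those for $N_2$ in Theorem 14 when $p=2$.*

**Proof.** The closed-loop motion carries any loop in the domain of a mode into a small ball around $I$. Every domain is therefore admissible, and at least $N_p$ modes are needed.

Conversely, each chart constructed above is a finite disjoint union of open pieces, each contained in an exponential chart. For each piece, choose a smooth path $R_d(t)$ from the center of that exponential chart to $I$, constant for $t\ge1$. Put $z=Z(R_d^\top R)$. Full actuation allows us to choose $\tau$ so that $\ddot z+2\dot z+z=0$. The piece containing $R_0$ is a locally constant function of $R_0$. Initializing the controller with it gives one mode per chart. ∎

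## 5 Numerical Values

For fixed $\rho$, Theorem 12 shows that $D^{-1}\log_2N_\infty$ tends to $\log_2\sec(\rho/2)$. This limit is the number of bits per degree of freedom needed to name a chart.

| Pointing radius $\rho$ | $30^\circ$ | $60^\circ$ | $90^\circ$ | $120^\circ$ |
|---|---|---|---|---|
| Bits per degree of freedom | 0.050 | 0.208 | 0.5 | 1 |

The asymptotic bounds are not informative for $n=3$, but classical facts apply there. The four charts of [1] are centered at the unit quaternions $1,\mathbf i,\mathbf j,\mathbf k$. Every unit quaternion has a coordinate of modulus at least $1/2$, which is the observation behind Shepperd's algorithm [17]. Equality occurs at $(1,1,1,1)/2$. By (2), the largest margin of that atlas is exactly $\pi/3$. In particular, a ball of radius $r$ for the left-invariant metric $\mathbb G_Q$ of [1] fits into one chart whenever $r\le\frac\pi3\sqrt{\lambda_{\min}(Q)}$.

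Since $\mathrm{Spin}(3)$ is a round sphere, Lemma 11 and the spherical isodiametric inequality [18] give

$$N_p(3,\rho)\ge\frac\pi{\pi-\rho-\sin\rho}.$$

Hence no four admissible sets have margin $1.38$ radians.

## 6 Conclusion and Future Works

Although $D+1$ admissible sets cover $\mathrm{SO}(n)$, any fixed margin $\rho\in(0,\pi)$ raises the required number to $\sec(\rho/2)^{(1+o(1))D}$ for pointing errors and to $\exp(\Theta(n^{3/2}))$ for Riemannian errors. Both lower bounds follow from optimal concentration inequalities for odd functions on the spin group.

We have not determined the leading constant in the three-halves law, or whether $d_\infty$-balls exactly maximize measure under (3) for every $n$. Corollary 16 concerns a single selection, and the cost of repeated switching with new measurements remains open.

## Appendix A: Estimates for Rotation Angles

In this appendix, write $n=2m+\iota$ with $\iota\in\{0,1\}$. By Weyl's integration formula [7], the angles of a Haar rotation have density on $[0,\pi]^m$ proportional to

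$$\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2\prod_i\sin^{2\iota}(\theta_i/2).$$

**Proof of Lemma 1.** The determinant $\det(I+R)$ is proportional to $\prod_i\cos^2(\theta_i/2)$. The reweighted density is therefore proportional to $\det(\varphi_j(\theta_i))^2$, where the $\varphi_j$ form an $L^2[0,\pi]$-orthonormal basis of

$$\mathcal V=\{\cos^a(\theta/2)\sin^\iota(\theta/2)\,q(\cos\theta):\ \deg q<m\}.$$

The expected density of angles is $\sum_j\varphi_j(\theta)^2$. This equals the maximum of $\varphi(\theta)^2$ over unit vectors $\varphi\in\mathcal V$.

Such a $\varphi$ is a combination of cosines if $\iota=0$, and of sines if $\iota=1$. Its frequencies are among the nonnegative numbers $\frac{n+a}2-1,\frac{n+a}2-2,\dots$. There are at most $(n+a)/2$ of these functions, they are orthogonal on $[0,\pi]$, and each has square at most $2/\pi$ after normalization. Thus $\|\varphi\|_\infty^2\le(n+a)/\pi$.

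Moreover, $\varphi$ vanishes to order at least $a$ at $\pi$. Taylor's theorem and Bernstein's inequality give

$$|\varphi(\pi-s)|\le\frac{((n+a)s/2)^a}{a!}\|\varphi\|_\infty.$$

The second bound follows from $a!\ge(a/e)^a$. ∎

**Proof of Lemma 2.** In the variables $x_i=\sin^2(\theta_i/2)$, the density is proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{\iota-1/2}(1-x_i)^{-1/2}$. Rescaling each $x_i$ by $\sin^2(r/2)$ gives

$$v(r)=\sin^D(r/2)\ \mathbb E\prod_i\big(1+\beta^2\tan^2(\theta_i/2)\big)^{-1/2},\qquad\beta=\cos(r/2),$$

where the expectation is under Haar measure. It is at most $1$. By Jensen's inequality and Lemma 1 with $a=0$, it is at least

$$\exp\Big(-\frac n{2\pi}\int_0^\pi\log\big(1+\beta^2\tan^2(\theta/2)\big)\,d\theta\Big)=(1+\beta)^{-n}\ge e^{-n(\pi-r)/2}.\qquad∎$$

## Appendix B: Construction of the Comb Function

**Proof of Lemma 7.** Since $N$ is odd, $jP/N$ is never a half-integer. Thus $a_{-j}=-a_j$ and $a_{j+N}=a_j+P$. The $a_j$ are distinct because $N\le P$. Define

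$$\zeta(x)=\prod_{j=1}^N2\sin\frac{\pi(x-a_j)}P,\qquad\sigma=\frac{\zeta^2}{\max\zeta^2}.$$

Evenness, the spectrum, the zeros and the concavity of $\log\sigma$ follow directly from this formula.

For the lower bound, let $g(y)=\log\max\{|2\sin\pi y|,1/P\}$ on $\mathbb R/\mathbb Z$. Its total variation is $2\log2P$. Since $\log|2\sin\pi y|$ has mean zero and $|2\sin\pi y|\ge4|y|$ for $|y|\le1/2$, we have $0\le\int g\le1/(2P)$.

Each point $a_j/P$ lies in the arc of length $1/N$ centered at $j/N$. Comparing $g$ with its mean on each translated arc gives, for every real $x$,

$$\Big|\sum_{j=1}^Ng\Big(\frac{x-a_j}P\Big)-N\int g\Big|\le2\log2P.$$

The sum is always at least $\log|\zeta(x)|$. It equals $\log|\zeta(x)|$ at half-integers, because every factor of $\zeta$ then has modulus at least $2/P$. Hence $\log|\zeta|\le\frac12+2\log2P$ everywhere, and $\log|\zeta|\ge-2\log2P$ on $\mathbb Z+\frac12$. This gives $\log\sigma\ge-1-8\log2P$ on $\mathbb Z+\frac12$. ∎
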